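# VOLTERRA EVOLUTION INCLUSIONS WITH JUMPS: EXISTENCE WITHOUT CONVEXIFICATION ABOVE ORDER TWO

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Volterra inclusions whose orientor field consists of the two one-sided limits of a bounded Borel function $f(t,y)$ of a scalar output $y$. At a jump, such a field is neither convex valued nor lower semicontinuous. We prove that a solution exists whenever the principal part of the integral operator is an Abel integral of order $\alpha>2$ and $\alpha$ is not an even integer. No condition is imposed on the sign, number or position of the jumps. The statement is false for $\alpha\le2$. For nonincreasing $f$ we also treat a class of totally positive kernels, and deduce that for pure Abel kernels $\alpha>2$ is exactly the condition under which all such problems are solvable. For odd integers $\alpha\ge3$ we allow several outputs coupled by a symmetric definite matrix. The main tool is an $L^1$ estimate for relays which turns weak convergence of selectors into strong convergence. We give applications to sensitivity, optimal control and linear parabolic systems with memory.

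## 1. Introduction

Papageorgiou [13] proved two existence theorems for the integrodifferential evolution inclusion

$$\dot x(t)+A(t,x(t))\in\int_0^t k(t-s)\mathcal F(s,x(s))\,ds,\qquad x(0)=x_0. \tag{$*$}$$

In one, $\mathcal F$ has convex values and a closed graph. In the other, $\mathcal F$ may be nonconvex valued but is lower semicontinuous. An on/off switch satisfies neither hypothesis. The usual remedy is to fill in the jump (Filippov [6]; for Volterra equations see Glashoff–Sprekels [7] and Kiffe [11]). The solution obtained in this way may *slide*: it stays on the discontinuity and uses values that the switch cannot deliver. For $\dot y=-\operatorname{sgn}y$ this is unavoidable.

We show that sufficiently smoothing memory makes convexification unnecessary. Let $f(t,y)$ be a bounded Borel function with one-sided limits in $y$, and put $F(t,y)=\{f(t,y-),f(t,y+)\}$. We consider

$$y=h+I^\alpha\big(Bu+R(u)\big),\qquad u(t)\in F(t,y(t))\ \text{ a.e.} \tag{$**$}$$

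Here $h$ is continuous, $I^\alpha$ is the Riemann–Liouville integral, $B\ne0$, and $R$ is a causal, completely continuous remainder, possibly nonlinear. Our main result (theorem 4.3) is that **$(**)$ has a solution whenever $\alpha>2$ is not an even integer**. For $\alpha\le2$ it may have none. If $B=1$, $R=0$ and $f(t,\cdot)$ is nonincreasing, the even orders $\alpha\ge4$ are covered too, so the threshold is exactly two (theorem 5.2).

For $(*)$ with linear symmetric coercive $A$, one sensor, and one actuator not orthogonal to it, a kernel with principal part $t^\beta$ gives $\alpha=\beta+2$. Thus regular kernels with $k(0)\ne0$ lie on the borderline, and an arbitrarily small power of $t$ restores existence.

The closest existence results that we know restrict the discontinuities. Bressan–Cellina–Colombo [3] assume that the field is contained in the subdifferential of a convex function, so that jumps repel. Binding [2] and Hassan–Rzymowski [9] use sign or one-sided conditions, and López Pouso [15] uses admissibility conditions along the discontinuity curves. We know of no earlier result without such restrictions, even for $y'''\in F(t,y)$. The special role of order three is, however, familiar for autonomous finite dimensional relays. Anosov [1] proved instability from relative degree three on, and Pogromsky–Heemels–Nijmeijer [14] exhibited nonuniqueness for the triple integrator; see also [10]. The difficulty here is that sliding may occur on an arbitrary measurable set of times, along jumps whose positions depend only measurably on time.

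Several tools are borrowed. Multiplication by the derivative is Popov's device (see [8]). Passing from a Liouville theorem to an estimate by rescaling follows the pattern of [16], and we control the memory by a Marcinkiewicz integral [18]. The resulting estimate resembles that of Brezis–Strauss [4], although no maximum principle is available. Theorem 4.4 uses conservation of volume in the spirit of [5], and theorem 5.1 uses the ordering of sign changes familiar from [12].

Section 2 fixes the notation. Section 3 contains the $L^1$ estimate and the compactness theorem, and section 4 the existence theorems. Section 5 treats monotone fields and sharpness. Section 6 deals with sensitivity and optimal control, and section 7 with two parabolic examples.

## 2. Preliminaries

Let $T=[0,1]$; the length of the interval plays no role. We write $d(v,C)$ for the distance from a point to a set and $|E|$ for Lebesgue measure. Functions on $T$ are extended by zero before $I^\alpha$ is applied.

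The functions $\Phi_\gamma(t)=t_+^{\gamma-1}/\Gamma(\gamma)$, $\gamma>0$, extend to a convolution group of distributions $\Phi_\gamma$, $\gamma\in\mathbb R$, supported in $[0,\infty)$; see [17]. Put $I^\gamma z=\Phi_\gamma*z$ and $D^\gamma z=\Phi_{-\gamma}*z$. For $\gamma\ge0$, $\Phi_{-\gamma}$ is the sum of a compactly supported distribution and an integrable function, and its Fourier transform is $(i\omega)^\gamma$. So $D^\gamma z$ is defined whenever $z$ is bounded on left half-lines, and it depends only on the past of $z$. For a test function $\varphi$ we have $|D^\gamma\varphi(t)|\le C(1+|t|)^{-1-\gamma}$.

Fix $\alpha>1$ and an integer $N>\alpha$. Let $\mathcal Z$ be the class of continuous $z:\mathbb R\to\mathbb R^m$ that are bounded on left half-lines and have $D^\alpha z\in L^\infty$. Choose $\varphi\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,N$, and put $\varphi_\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)$. Taylor's formula and scaling give $\|\Phi_\gamma-\Phi_\gamma*\varphi_\varepsilon\|_1=C\varepsilon^\gamma$ for $0<\gamma\le\alpha$. Convolving with $D^\alpha z$, we get

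$$|D^\beta z(t)-(z*D^\beta\varphi_\varepsilon)(t)|\le C\varepsilon^{\alpha-\beta}\|D^\alpha z\|_{L^\infty(-\infty,t)},\qquad 0\le\beta<\alpha. \tag{1}$$

In particular, a locally bounded family in $\mathcal Z$ with $D^\alpha z$ uniformly bounded is locally equicontinuous.

**LEMMA 2.1.** *Let $\chi$ be smooth, constant on $(-\infty,a]$ and zero on $[b,\infty)$. Put $C_\chi z=D^\alpha(\chi z)-\chi D^\alpha z$. If $z\in\mathcal Z$ and $|z|,|D^\alpha z|\le L$ on $(-\infty,b]$, then*

$$|C_\chi z(t)|\le C(\chi,L)(1+|t|)^{-\alpha}.$$

*If a sequence of such functions tends to zero locally uniformly on $(-\infty,b]$, then $C_\chi z_n\to0$ uniformly and in $L^1(\mathbb R)$.*

*Proof.* Let $q=\lfloor\alpha\rfloor$ and $\rho(t,s)=\chi(t-s)-\sum_{j\le q}\chi^{(j)}(t)(-s)^j/j!$. Since $s\Phi_{-\gamma}(s)=-\gamma\Phi_{1-\gamma}(s)$, we have

$$C_\chi z(t)=\sum_{j=1}^q\binom\alpha j\chi^{(j)}(t)D^{\alpha-j}z(t)+\frac1{\Gamma(-\alpha)}\int_0^\infty\frac{\rho(t,s)z(t-s)}{s^{1+\alpha}}\,ds,$$

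the last term being absent for integer $\alpha$. The sum is supported in $[a,b]$ and is controlled by (1). In the integral, $|\rho|\le C\min(s^{q+1},s^q)$, and $\rho=0$ if $t\le a$ or $t-s\ge b$. Both assertions follow. Q.E.D.

Our hypotheses on $(**)$, with $y,u\in\mathbb R^m$ and $h\in C(T,\mathbb R^m)$, are as follows.

$H(f)$: For $i=1,\dots,m$, $f_i:T\times\mathbb R\to[-M,M]$ is Borel, and the limits $f_i(t,y\pm)$ exist for all $(t,y)$. We put $F(t,y)=\prod_i\{f_i(t,y_i-),f_i(t,y_i+)\}$.

$H(B)$: $B$ is a symmetric matrix, positive or negative definite. For $m=1$ this means $B\ne0$.

$H(R)$: $R:L^\infty(T,\mathbb R^m)\to C(T,\mathbb R^m)$ satisfies

1. if $u=v$ a.e. on $[0,t]$, then $R(u)=R(v)$ on $[0,t]$;
2. if $u_n\to u$ weakly\*, then $R(u_n)\to R(u)$ uniformly.

For example, $R(u)=r*u$ with $r\in L^1$ satisfies $H(R)$. By the second condition, $R$ maps closed balls to compact, hence equicontinuous, sets.

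A *solution* of $(**)$ is a control $u\in L^\infty$ satisfying it. A *relaxed solution* satisfies it with $\bar F=\operatorname{conv}F$ in place of $F$. Both $F(t,\cdot)$ and $\bar F(t,\cdot)$ are upper semicontinuous. Consequently:

(C) If $u_n\to u$ weakly\*, $y_n\to y$ uniformly, and $d(u_n,\bar F(\cdot,y_n))\to0$ in $L^1$, then $u(t)\in\bar F(t,y(t))$ a.e.

(E) Every bounded control on $[0,t_1]$ has an extension satisfying the relaxed inclusion on $[t_1,1]$.

For (C), dominated convergence gives $d(u_n,\bar F(\cdot,y))\to0$ in $L^1$, and convexity finishes the argument. Property (E) follows from (C) and the Kakutani–Ky Fan theorem, as in [13, theorem 3.1].

A *relay* is a multifunction $S(z)=\prod_iS_i(z_i)$ given by numbers $s_i^\pm$ with $s_i^+s_i^-<0$. Its factors are $S_i(z_i)=\{s_i^\pm\}$ for $\pm z_i>0$ and $S_i(0)=\operatorname{conv}\{s_i^-,s_i^+\}$. The number $\sigma(z)=z\cdot w$ does not depend on $w\in S(z)$. If $z(\cdot)$ is Lipschitz and $w(t)\in S(z(t))$, then

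$$w\cdot\dot z=\frac d{dt}\sigma(z)\quad\text{a.e.}, \tag{2}$$

because $\dot z_i=0$ a.e. on $\{z_i=0\}$.

Finally, for compactly supported $z\in\mathcal Z$, Plancherel's theorem gives

$$\int\dot z\cdot B^{-1}D^\alpha z\,dt=\sin\frac{\pi\alpha}2\ \mathcal E(z),\qquad \mathcal E(z)=\frac1{2\pi}\int|\omega|^{\alpha+1}\langle B^{-1}\hat z,\hat z\rangle\,d\omega. \tag{3}$$

The form $\mathcal E$ is definite. Even integers are exceptional because the sine vanishes there.

## 3. Volterra inclusions: a compactness theorem

Throughout this section $\alpha>1$ is not an even integer, $H(B)$ holds, and $S$ is a relay.

**LEMMA 3.1.** *If $z\in\mathcal Z$ is bounded and $B^{-1}D^\alpha z\in S(z)$ a.e. on $\mathbb R$, then $z=0$.*

*Proof.* By (1), $\dot z$ is bounded. Let $\chi$ be a smooth step from $1$ down to $0$, and put $\chi_a=\chi(\cdot-a)-\chi(\cdot+a)$. By (2) and (3),

$$\sin\frac{\pi\alpha}2\ \mathcal E(\chi_az)=-\int\chi_a\dot\chi_a\,\sigma(z)+\int(\chi_az)'\cdot B^{-1}C_{\chi_a}z. \tag{4}$$

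Lemma 2.1, applied to the translates of $z$, shows that the right side stays bounded as $a\to\infty$.

Let $\Delta_\tau^N$ be the $N$-th difference with step $\tau$. Plancherel's theorem gives $\|\Delta_\tau^N(\chi_az)\|_2^2\le C_\tau|\mathcal E(\chi_az)|$. Hence $\Delta_\tau^Nz\in L^2$, and being uniformly continuous it tends to zero at $\pm\infty$.

Any locally uniform limit of translates $z(\cdot+t_n)$, $|t_n|\to\infty$, is therefore bounded and annihilated by every $\Delta_\tau^N$. So it is a constant $c$. It satisfies the same inclusion, whence $0\in S(c)$ and $c=0$. Thus $z\to0$ at $\pm\infty$.

Now lemma 2.1 shows that the right side of (4) tends to zero. Hence $\Delta_\tau^Nz=0$ for all $\tau$, and $z=0$. Q.E.D.

**THEOREM 3.2.** *For every $L>0$ there is $C=C(\alpha,B,S,L)$ such that every compactly supported $z\in\mathcal Z$ with $|D^\alpha z|\le L$ satisfies*

$$|\{z\ne0\}|+\int_{\mathbb R}|D^\alpha z|\,dt\le C\int_{\mathbb R}d\big(B^{-1}D^\alpha z,S(z)\big)\,dt. \tag{5}$$

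*Proof.* Denote the last integrand by $e$. Put $\ell=|z|^{1/\alpha}$ and, for $\delta\in(0,1)$ to be chosen,

$$\rho(t)=\max_s\big(\ell(s)/\delta-|t-s|\big),\qquad\Omega=\{\rho>0\}.$$

Then $\rho\ge0$ is $1$-Lipschitz, $|z|\le\delta^\alpha\rho^\alpha$, and $\Omega$ is a bounded open set containing $\{z\ne0\}$.

Call $s\in\Omega$ a *contact point* if $\rho(s)=\ell(s)/\delta$. If $t\in\Omega$ and $s$ realizes the maximum defining $\rho(t)$, then $\rho(s)\le\rho(t)+|t-s|=\ell(s)/\delta$. So $s$ is a contact point and $t\in Q_s=(s-\rho(s),s+\rho(s))$. Thus the intervals $Q_s$ cover $\Omega$.

We claim that there is $\eta>0$, independent of $z$, such that for $\delta\le\eta$ every contact point satisfies

$$\int_{Q_s}e\ge\eta\,\ell(s)\qquad\text{or}\qquad\int_{\mathbb R\setminus Q_s}\frac{|z(t')|}{|t'-s|^{1+\alpha}}\,dt'\ge\eta. \t\tag{6}$$

Otherwise take counterexamples with $\delta_n\le\eta_n\to0$, and put $\zeta_n(\tau)=\ell_n^{-\alpha}z_n(s_n+\ell_n\tau)$, where $\ell_n=|z_n(s_n)|^{1/\alpha}$. Then

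$$|\zeta_n(0)|=1,\qquad|\zeta_n(\tau)|\le(1+\delta_n|\tau|)^\alpha,\qquad|D^\alpha\zeta_n|\le L.$$

By (1), a subsequence converges locally uniformly to some $\zeta$ with $|\zeta|\le1=|\zeta(0)|$. Failure of the second alternative gives

$$\int_{|\tau|>a}|\zeta_n|\,|\tau|^{-1-\alpha}d\tau\le Ca^{-\alpha}+\eta_n.$$

So $D^\alpha\zeta_n\to D^\alpha\zeta$ in distributions, hence weakly\*. Failure of the first alternative gives $d(B^{-1}D^\alpha\zeta_n,S(\zeta_n))\to0$ in $L^1_{\rm loc}$. Therefore $B^{-1}D^\alpha\zeta\in S(\zeta)$, contrary to lemma 3.1. The claim follows.

Introduce the Marcinkiewicz integral

$$\mathcal M(t)=\int_\Omega\frac{\rho(t')^\alpha\,dt'}{(|t-t'|+\rho(t'))^{1+\alpha}},\qquad\int_{\mathbb R}\mathcal M=\frac2\alpha|\Omega|.$$

If $t\in Q_s$ and $t'\notin Q_s$, then $|t-t'|+\rho(t')\le4|t'-s|$. So the second alternative in (6) implies $4^{1+\alpha}\delta^\alpha\mathcal M\ge\eta$ on $Q_s$. The union of these intervals has measure at most $C\delta^\alpha|\Omega|/\eta$. Fix $\delta\le\eta$ so that this is at most $|\Omega|/2$.

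The remaining intervals satisfy $|Q_s|\le2(\delta\eta)^{-1}\int_{Q_s}e$. Every compact subset of their union has a finite subcover with overlap at most two. We conclude that $|\Omega|\le8(\delta\eta)^{-1}\int e$.

Finally, if $t\notin\Omega$, then $\rho(t')\le|t-t'|$ for all $t'$. Hence

$$|(D^\alpha z*\varphi_\varepsilon)(t)|\le C\int\frac{|z(t')|\,dt'}{(\varepsilon+|t-t'|)^{1+\alpha}}\le C\mathcal M(t).$$

Thus $|D^\alpha z|\le C\mathcal M$ a.e. outside $\Omega$, and $\int|D^\alpha z|\le C|\Omega|$. Q.E.D.

**THEOREM 3.3.** *Assume also $H(f)$. Let $u_n,g_n$ be bounded in $L^\infty(T)$, with $u_n\to u$ weakly\* and $g_n\to g$ in $L^1$. Let $p_n\to0$ in $C(T)$ and in $C^N_{\rm loc}(0,1)$. Put*

$$y_n=h+p_n+I^\alpha(Bu_n+g_n),\qquad y=h+I^\alpha(Bu+g).$$

*If $d(u_n,\bar F(\cdot,y_n))\to0$ in $L^1$, then $u_n\to u$ strongly in $L^1$. If moreover $d(u_n,F(\cdot,y_n))\to0$ in $L^1$, then $u(t)\in F(t,y(t))$ a.e.*

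*Proof.* Put $w_n=u_n-u$ and $z_n=y_n-y$. Then $z_n\to0$ uniformly. Passing to a subsequence, assume that $|w_n|\to\mu$ weakly\*. We must show that $\mu=0$.

Set

$$s_i^\pm(t)=f_i(t,y_i(t)\pm)-u_i(t). \tag{7}$$

By (C), $s_i^+s_i^-\le0$ a.e. Define $S^t$ from these numbers by the formulas for a relay. The existence of one-sided limits and dominated convergence give

$$\int_Td\big(w_n(t),S^t(z_n(t))\big)\,dt\to0. \tag{8}$$

On the set where $s_i^+s_i^-=0$, the segment $S_i^t(0)$ has $0$ as an endpoint. There $w_{n,i}$ has a sign independent of $n$, up to an error tending to zero in $L^1$. Since $w_{n,i}\to0$ weakly\*, it tends to zero in $L^1$ on this set.

For $J\subseteq\{1,\dots,m\}$, let $E_J$ be the set where $s_i^+s_i^-<0$ exactly for $i\in J$. We have just shown that $\mu=0$ on $E_\emptyset$. Let $J\ne\emptyset$, and let $t_0\in E_J\cap(0,1)$ be a density point of $E_J$ and a Lebesgue point of $\mu$ and of all $s_i^\pm$. Let $S$ be the relay on $\mathbb R^J$ with values $s_i^\pm(t_0)$. The corresponding principal submatrix $B_J$ satisfies $H(B)$.

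Given $\varepsilon>0$, every sufficiently short interval $U$ centred at $t_0$ satisfies

$$|U\setminus E_J|+\sum_{i,\pm}\int_U|s_i^\pm-s_i^\pm(t_0)|\le\varepsilon|U|.$$

Choose $\chi\in C_c^\infty(U)$, $0\le\chi\le1$, equal to one except on a part of $U$ of measure $\varepsilon|U|$. By lemma 2.1 and the hypothesis on $p_n$,

$$D^\alpha(\chi z_n)-\chi\,(Bw_n+g_n-g)\to0\quad\text{uniformly and in }L^1(\mathbb R). \tag{9}$$

In particular, for large $n$, $D^\alpha(\chi z_n)$ has a bound $L$ independent of $U$ and $\varepsilon$.

Apply theorem 3.2, with $B_J$ and $S$, to the $J$-components of $\chi z_n$. The other components of $w_n$ tend to zero in $L^1(E_J)$. So by (8) and (9), the upper limit of the right side of (5) is at most $C\varepsilon|U|$. Using (9) once more, we get $\int_U\mu\le C\varepsilon|U|$, with $C$ independent of $U$ and $\varepsilon$. Hence $\mu(t_0)=0$.

The last assertion follows by taking an a.e. convergent subsequence, since $F(t,\cdot)$ has a closed graph. Q.E.D.

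## 4. Existence theorems

Theorem 3.3 holds on both sides of $\alpha=2$. The threshold enters through the following lemma.

**LEMMA 4.1.** *If $\alpha>2$ is not an even integer, then there is a smooth real function $\zeta$ on $(-\infty,1]$, vanishing for $t\le0$, such that*

$$\zeta(1)=0,\qquad|D^\alpha\zeta|\le1,\qquad\sin\frac{\pi\alpha}2\int_0^1\dot\zeta\,D^\alpha\zeta\,dt<0.$$

*Proof.* Let $0<\theta<\pi/2$, $p=e^{i\theta}$ and $\zeta_0(t)=\operatorname{Im}e^{pt}$. Then $\zeta_0(0)=0$, $D^\alpha\zeta_0=\operatorname{Im}(p^\alpha e^{pt})$, and

$$\int_{-\infty}^0\dot\zeta_0\,D^\alpha\zeta_0\,dt=\frac14\Big(\frac{\cos(\alpha-1)\theta}{\cos\theta}-\cos\alpha\theta\Big)=\frac14\tan\theta\,\sin\alpha\theta.$$

Since $\alpha>2$, this expression takes both signs. Choose the sign opposite to that of $\sin(\pi\alpha/2)$. Cutting $\zeta_0$ off smoothly near $t=-a$ changes $\dot\zeta_0$ and $D^\alpha\zeta_0$ by $O(e^{-a\cos\theta})$ in $L^2$, so the sign is kept for large $a$. It remains to translate, dilate and multiply by a small constant. Q.E.D.

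Put $\zeta_\nu(t)=\nu^\alpha\zeta(t/\nu)$. The next lemma says that this initial motion, however short, drives the output away from the jump at a definite rate.

**LEMMA 4.2.** *Let $\alpha>2$ not be an even integer, let $S$ be a scalar relay, and let $L>0$. There is $\eta>0$ with the following property. Let $0<\nu<r$, and let $z\in\mathcal Z$ vanish for $t\le0$ and satisfy $|D^\alpha z|\le L$. Put*

$$e=|D^\alpha z-D^\alpha\zeta_\nu|\ \text{ on }[0,\nu],\qquad e=d(D^\alpha z,S(z))\ \text{ on }(\nu,r].$$

*If $\int_0^te\le\eta t$ for all $t\in[0,r]$, then $\max_{[0,r]}|z|\ge\eta r^\alpha$.*

*Proof.* First we choose $\kappa\in(0,\max|\zeta|)$ with the following property:

> If $v\in\mathcal Z$, $|D^\alpha v|\le L$, $|v|\le3^\alpha\kappa$ on $(-\infty,3]$, and $D^\alpha v\in S(v)$ a.e. on $[2,3]$, then $v$ has infinitely many zeros in $[2,3]$.

To do so, take $\chi\in C_c^\infty(2,3)$, $0\le\chi\le1$, equal to one except on a part of $[2,3]$ of measure $\varepsilon$. If $\kappa$ is small enough, lemma 2.1 and theorem 3.2 give $|\{\chi v\ne0\}|\le C\varepsilon$, with $C$ independent of $\varepsilon$. It suffices to fix $\varepsilon$ with $(C+1)\varepsilon<1$.

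By scaling, assume $r=1$. Suppose that there are counterexamples $z_n,\nu_n$ with $\eta_n\to0$. Put $a_n(t)=t^{-\alpha}\max_{[0,t]}|z_n|$. Then $a_n(\nu_n)\to\max|\zeta|>\kappa$, while $a_n(1)\to0$. Let $r_n\in(\nu_n,1)$ be the last time at which $a_n=\kappa$. Since $\kappa r_n^\alpha\le a_n(1)$, we have $r_n\to0$.

Along a subsequence, $\nu_n/r_n\to\nu\in[0,1]$, and $r_n^{-\alpha}z_n(r_nt)$ converges locally uniformly to some $v\in\mathcal Z$. This limit has the following properties:

- $v=0$ for $t\le0$, and $v=\zeta_\nu$ on $[0,\nu]$ if $\nu>0$;
- $D^\alpha v\in S(v)$ a.e. on $[\nu,3]$;
- $\max_{[0,1]}|v|=\kappa$ and $\max_{[0,3]}|v|\le3^\alpha\kappa$.

So the zeros of $v$ accumulate at some $t^*\in[2,3]$.

Let $q=\lceil\alpha\rceil-1$, so that $q\ge\max(2,\alpha-1)$. The function $v^{(q)}=I^{\alpha-q}D^\alpha v$ is continuous. By Rolle's theorem, $v,\dots,v^{(q)}$ vanish at $t^*$. Hence $v^*=v\mathbf 1_{[0,t^*]}$ belongs to $C_c^q(\mathbb R)$. Integration by parts, causality and Plancherel's theorem give, with $B=1$,

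$$\int_0^{t^*}\dot v\,D^\alpha v=-\int_{\mathbb R}\ddot v^*\,D^{\alpha-1}v^*=\sin\frac{\pi\alpha}2\ \mathcal E(v^*),\qquad\mathcal E(v^*)>0.$$

On the other hand, the integral over $[\nu,t^*]$ vanishes by (2), because $v(\nu)=v(t^*)=0$. By lemma 4.1, the integral over $[0,\nu]$ is zero or has the sign opposite to $\sin(\pi\alpha/2)$. This is a contradiction. Q.E.D.

We can now prove the main theorem. We construct relaxed solutions that oscillate as much as they can. Compactness prevents them from oscillating, whereas sliding would allow them to.

**THEOREM 4.3.** *If $m=1$, hypotheses $H(f)$, $H(B)$, $H(R)$ hold, and $\alpha>2$ is not an even integer, then $(**)$ has a solution for every $h\in C(T)$.*

*Proof.* Replacing $u$ and $f$ by $Bu$ and $Bf$, assume $B=1$.

*Step 1: the approximating sequence.* Divide $T$ into $n$ cells of length $\delta=1/n$. Using (E), construct a relaxed solution $u_n$ cell by cell. On each cell $Q$ after the first, choose a relaxed continuation for which

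$$\omega_n(Q)=\int_Q|u_n(t)-u_n(t-\delta)|\,dt$$

is at least half of its supremum over all relaxed continuations. By the triangle inequality, every relaxed solution $\tilde u$ that agrees with $u_n$ before $Q$ satisfies

$$\int_Q|\tilde u-u_n|\le3\,\omega_n(Q). \tag{10}$$

By $H(R)$, (C) and theorem 3.3, a subsequence converges in $L^1$ and a.e. to a relaxed solution $u$. Continuity of translations in $L^1$ then gives

$$\sum_Q\omega_n(Q)\to0. \tag{11}$$

Let $y_n,y$ be the corresponding outputs, and define $s^\pm$ by (7). We must show that $E=\{s^+s^-<0\}$ is a null set. Suppose that it is not.

*Step 2: cells on which the field is close to a relay.* For a.e. $t\in E$ we have $y_n(t)=y(t)$ for all large $n$. Otherwise $u_n(t)-u(t)$ would have $s^+(t)$ or $s^-(t)$ as a cluster point.

Let $t_0\in E\cap(0,1)$ be a density point of $E$ and a Lebesgue point of $s^\pm$. Let $S$ be the relay with values $s^\pm(t_0)$. Take $\eta\in(0,1)$ from lemma 4.2 with $L=2M+2$. Define

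$$e_n(t)=\sup\big\{d(v-u_n(t),S(\xi)):\ |\xi|\le1/n,\ v\in\bar F(t,y_n(t)+\xi)\big\}.$$

Rational $\xi$ suffice here, so the $e_n$ are measurable. They are uniformly bounded, and

$$\limsup_n e_n(t)\le\sum_\pm|s^\pm(t)-s^\pm(t_0)|\quad\text{a.e. on }E.$$

So there is a compact interval $U\subset(0,1)$ around $t_0$ with $\int_Ue_n\le\eta|U|/32$ for large $n$. For large $n$, at least $n|U|/4$ cells $Q\subset U$ then satisfy $\int_Qe_n\le\eta\delta/8$.

Let $Q=[a,a+\delta]$ be such a cell. Choose $t_1\in Q$ maximizing $\int_a^te_n-\eta(t-a)/2$. Then $t_1\le a+\delta/4$ and

$$\int_{t_1}^te_n\le\frac\eta2(t-t_1)\quad\text{for }t_1\le t\le a+\delta. \tag{12}$$

*Step 3: a competitor on each such cell.* For small $\nu>0$, let $u^\nu$ equal $u_n$ up to $t_1$, and $u_n+D^\alpha\zeta_\nu(\cdot-t_1)$ on $[t_1,t_1+\nu]$. Extend it by (E), and let $y^\nu$ be its output. The difference $z=y^\nu-y_n$ vanishes up to $t_1$ and satisfies

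$$D^\alpha z=u^\nu-u_n+R(u^\nu)-R(u_n).$$

By causality and equicontinuity, $|R(u^\nu)-R(u_n)|\le\gamma_n$ on $Q$, where $\gamma_n\to0$ is independent of $Q$ and $\nu$.

For large $n$ we have $\gamma_n\le\eta/2$, and $|z|\le L\delta^\alpha\le1/n$ on $Q$. By (12) and lemma 4.2,

$$\max_Q|y^\nu-y_n|\ge c\,\delta^\alpha,\qquad c=\eta(3/4)^\alpha.$$

Let $\tilde u$ be a weak\* cluster point of $u^\nu$ as $\nu\to0$. By (C) it is a relaxed solution. It agrees with $u_n$ before $Q$, and its output satisfies the same lower bound. Since $\Gamma(\alpha)\ge1$,

$$c\,\delta^\alpha\le\delta^{\alpha-1}\Big(\int_Q|\tilde u-u_n|+\gamma_n\delta\Big).$$

With (10), this gives $\omega_n(Q)\ge c\delta/6$ for large $n$. Summing over the cells of step 2, we get $\sum_Q\omega_n(Q)\ge c|U|/24$, contrary to (11). Q.E.D.

For integer orders, conservation of volume can replace lemma 4.2. This allows several outputs.

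**THEOREM 4.4.** *If $m\ge1$, hypotheses $H(f)$, $H(B)$, $H(R)$ hold, and $\alpha\ge3$ is an odd integer, then $(**)$ has a solution for every $h\in C(T,\mathbb R^m)$.*

*Proof.* Divide $T$ into cells of length $\delta=1/n$. We construct $u_n$, with components bounded by $M+1$, together with the solution $p$ of

$$p^{(\alpha)}=Bu_n+g_n,\qquad g_n(t)=R(u_n)\big((t-\delta)^+\big),$$

with zero initial data. On each cell, $g_n$ is already known from the preceding cells. The state $(p,\dots,p^{(\alpha-1)})$ stays in a fixed ball.

On the first portion of the cell, of length $\delta^2$, allow any control with $|u|\le1$. Since $B$ is invertible, the states reached in this way contain a nonempty open set $O$.

On the remaining portion use a smooth feedback $u=\psi(t,p)$, with components bounded by $M$. Choose it close in $L^1$, on the relevant bounded set, to

$$\psi_0(t,p)=\big(f_i(t,(h_i(t)+p_i)+)\big)_{i=1}^m.$$

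The associated first order system has divergence zero, so its flow preserves volume. Writing $p_\xi$ for the trajectory starting at $\xi\in O$, we obtain

$$\int_O\int|\psi-\psi_0|(t,p_\xi(t))\,dt\,d\xi\le C\|\psi-\psi_0\|_1.$$

For $\psi$ close enough to $\psi_0$, some $\xi\in O$ makes the inner integral at most $\delta^2$. Steer to this $\xi$ and then use the feedback.

Summing over the cells gives $\int_Td(u_n,F(t,h+p))\,dt\le C\delta$. Along a subsequence $u_n\to u$ weakly\*, and then $g_n\to R(u)$ uniformly. By theorem 3.3, $u$ is a solution. Q.E.D.

We now return to $(*)$. Let $(X,H,X^*)$ be a Gelfand triple of Hilbert spaces, let $b_i,c_i\in H$, and set

$$\mathcal F(t,x)=\Big\{\sum_iu_ib_i:\ u\in F\big(t,((c_i,x))_{i=1}^m\big)\Big\}.$$

$H(A)$: $A\in\mathcal L(X,X^*)$ is symmetric and coercive.

$H(k)$: $k=k_0\Phi_{\beta+1}+I^{\beta+1}\rho$, where $k_0\ne0$, $\rho\in L^1(T)$, and $\beta>0$ is not an even integer.

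**THEOREM 4.5.** *Let $H(A)$, $H(k)$, $H(f)$ hold, and let the matrix $((c_i,b_j))$ satisfy $H(B)$. If $m=1$ or $\beta$ is an odd integer, then for every $x_0\in H$ the inclusion $(*)$ has a solution $x\in L^2(T,X)$ with $\dot x\in L^2(T,X^*)$.*

*Proof.* For every bounded $u$, the linear equation with right side $\sum_j(k*u_j)b_j$ has a unique solution in this class. Its output is $y=h+G*k*u$, where $h_i(t)=(c_i,e^{-tA}x_0)$ and $G_{ij}(t)=(c_i,e^{-tA}b_j)$.

By the spectral theorem, each $G_{ij}$ is the Laplace transform of a finite signed measure on $(0,\infty)$. So $\dot G\in L^1$, and

$$G*k*u=I^{\beta+2}\big(k_0G(0)u+r*u\big),\qquad r=k_0\dot G+G(0)\rho+\dot G*\rho\in L^1.$$

Apply theorem 4.3 or theorem 4.4. Q.E.D.

## 5. Monotone fields and sharpness

For nonincreasing $f$, a different argument covers pure powers of even order and also kernels of infinite order.

$H(K)$: The Laplace transform of $K$ is $c\,s^{-p}\prod_i(1+s/\lambda_i)^{-1}$, where $c>0$, $p\ge0$ is an integer, $\lambda_i>0$ and $\sum1/\lambda_i<\infty$. There are at least four factors, counting $s^{-p}$ as $p$ factors.

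**THEOREM 5.1.** *If $m=1$, hypotheses $H(f)$ and $H(K)$ hold, and $f(t,\cdot)$ is nonincreasing, then the inclusion $u\in F(\cdot,h+K*u)$ has a solution for every $h\in C(T)$.*

*Proof.* It suffices to work on an interval $[0,\tau_0]$ with $\tau_0$ depending only on $K$, since the past can then be absorbed into $h$.

Represent convolution with $K$ as a cascade of first order equations, one for each factor, with the integrators first. After multiplying $f$ by a positive constant, the first four stages are

$$\dot x_i=x_{i-1}-a_ix_i,\qquad a_i\ge0,$$

where $x_0$ is the input. The others are $\dot x_i=x_{i-1}$ or $\dot x_i=\lambda(x_{i-1}-x_i)$.

If there are infinitely many factors, reserve one for the last stage and feed it with $x_\infty=\lim x_i$. When all initial values are equal, this limit is uniform, because the stages are uniformly Lipschitz and $\sum1/\lambda_i<\infty$. Let $\phi$ be the output for zero input and all initial values equal to one.

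Let $u_\varepsilon$ be a relaxed solution with free term $h+\varepsilon\phi$. Along a sequence $\varepsilon\downarrow0$ it converges weakly\* to a relaxed solution $u$ with free term $h$. Put $w=u_\varepsilon-u$ and $z=y_\varepsilon-y$. Then $z$ is the output of the cascade with input $w$ and initial values $\varepsilon$. Monotonicity gives $wz\le0$.

Suppose that at a time $t_j$ all stages are positive, except that the last may vanish. This holds at $t_0=0$. Then $z>0$ immediately afterwards, and $w\le0$ up to the next zero $t_{j+1}$ of $z$.

On this interval a stage can reach zero only after its predecessor has become negative. By induction, when a stage is negative, it and all earlier stages are negative and remain so. The same holds for $x_\infty$: when it is negative, all earlier stages lie below a common negative number, and we compare with the cascade with zero input. Hence at $t_{j+1}$ all stages but the last are negative, and the argument repeats with signs reversed.

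We next estimate the growth from $t_j$ to $t_{j+1}$. Put $\tau=t_{j+1}-t_j$, and solve on $[0,\tau]$ the adjoint problem

$$\dot\psi_i=a_i\psi_i-\psi_{i+1}\quad(1\le i\le4),\qquad\psi_5=0,$$

$$\psi_1(0)=\psi_1(\tau)=\psi_2(\tau)=0,\qquad\psi_3(\tau)=1.$$

If all $a_i=0$, then

$$\psi_1(s)=\frac{s(\tau-s)^2}{2\tau},\qquad\psi_2(0)=-\frac\tau2,\qquad\psi_3(0)=-2,\qquad\psi_4=-\frac3\tau.$$

After rescaling to $[0,1]$, the general problem is an $O(\tau)$ perturbation of this nondegenerate one, with the same boundary zeros. So for $\tau\le\tau_0$ small,

$$\psi_1(s)\ge\frac{s(\tau-s)^2}{4\tau},\qquad\psi_2(0)<0,\qquad\psi_3(0)\le-\frac32,\qquad\psi_4<0.$$

Put $v_j=|x_3(t_j)|$ and $\mu_j=\int_{t_j}^{t_{j+1}}|w|$. Integrating $(\sum_{i\le4}\psi_ix_i)'=\psi_1w$ and using the signs at both ends, we get

$$v_{j+1}\ge\tfrac32v_j+\int\psi_1|w|\ge\tfrac32v_j+c_1\mu_j^3.$$

The last inequality holds because $|w|\le2M$, so half of the mass $\mu_j$ lies at distance at least $\mu_j/(8M)$ from the endpoints.

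Since $x_3$ is bounded and $v_0>0$, $z$ has finitely many zeros. Summing a geometric series gives $\sum\mu_j\le C\|x_3\|_\infty^{1/3}$. After the last zero, $w$ has one sign. Therefore

$$\|w\|_1\le C\|x_3\|_\infty^{1/3}+2\|I^1w\|_\infty\to0,$$

because $w\to0$ weakly\*.

Along a subsequence, for a.e. $t$, we now have $u_\varepsilon(t)\to u(t)$ and $y(t)\ne y_\varepsilon(t)\to y(t)$. Hence $u(t)$ is a one-sided limit of $f(t,\cdot)$ at $y(t)$. Q.E.D.

**THEOREM 5.2.** *Let $\alpha>0$. The scalar inclusion $u\in F(\cdot,h+I^\alpha u)$ has a solution for every $h\in C(T)$ and every bounded Borel $f$ that is nonincreasing in $y$ if and only if $\alpha>2$.*

*Proof.* Sufficiency follows from theorems 4.3 and 5.1. For necessity take $h=0$ and $f=-\operatorname{sgn}y$, and suppose that $u$ is a solution.

For $0<\gamma\le1$ the kernel $\Phi_\gamma$ is nonnegative, nonincreasing and convex on $(0,\infty)$. It is therefore of positive type: $\int_0^tu\,I^\gamma u\ge0$ (see [8]). If $\alpha\le1$, then

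$$0\le\int_0^tuy=-\int_0^t|y|.$$

If $1<\alpha\le2$, then

$$0\le\int_0^tu\,I^{\alpha-1}u=\int_0^tu\dot y=-|y(t)|.$$

In both cases $y=0$. So $u=0$, whereas $|u|=1$ a.e. Q.E.D.

**Remarks.** (1) The one-sided limits in $H(f)$ cannot be dispensed with, even at a single value of $y$. For $j\in\mathbb Z$ put

$$F(t,y)=\big\{(-1)^{\lfloor2^{j+4}t\rfloor}\big\}\quad\text{if }2^{-j-1}<|y|<2^{-j},$$

and put $F=\{-1,1\}$ at the remaining points. This field is upper semicontinuous in $y$.

Suppose that $y=I^3u$ and $u\in F(\cdot,y)$. Since $|y'''|=1$ a.e., all level sets of $y$ are null. Choose $l$ with $2^{-l-1}<\max|y|\le2^{-l}$. On an interval where $y''\ne0$, the function $y$ has at most two monotone pieces, so it occupies each band during at most four time intervals. Integrating $u$ from the preceding zero of $y''$ gives

$$|y''|\le\sum_{j\ge l}4\cdot2^{-j-4}=2^{-l-1}.$$

Then $|y|\le2^{-l-2}$ on $T$, a contradiction.

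(2) We have not settled even $\alpha\ge4$ for general $f$ and $R$, nor several outputs when $\alpha$ is not an odd integer.

## 6. Sensitivity analysis and optimal control

Assume the hypotheses of theorem 4.3 or of theorem 4.4, and let $P$ be the solution set of $(**)$. Let $P_n$ be the solution set for the data $h+p_n$, $f^n$, $R_n$, subject to the following hypothesis.

$H_1$: The $f^n$ satisfy $H(f)$ with a common bound, the $R_n$ satisfy $H(R)$, and

1. $\int_T\sup_y|f_i^n(t,y)-f_i(t,y)|\,dt\to0$ for each $i$;
2. $R_n\to R$ uniformly on bounded sets;
3. $p_n\to0$ in $C(T)$ and in $C^N_{\rm loc}(0,1)$.

**THEOREM 6.1.** *The set $P$ is nonempty and strongly compact in $L^1$. If $H_1$ holds, then every sequence $u_n\in P_n$ has a subsequence converging strongly in $L^1$ to an element of $P$.*

*Proof.* Extract a weak\* limit $u$. Then $R_n(u_n)\to R(u)$ uniformly, and $d(u_n,F(\cdot,y_n))\to0$ in $L^1$. Apply theorem 3.3. Constant data give the compactness of $P$. Q.E.D.

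**THEOREM 6.2.** *If $\Lambda:T\times\mathbb R^m\times\mathbb R^m\to[0,\infty]$ is Borel and lower semicontinuous in $(y,u)$, then $\int_T\Lambda(t,y(t),u(t))\,dt$ attains its infimum on $P$.*

*Proof.* By theorem 6.1, a minimizing sequence has a subsequence converging a.e. to an element of $P$, with uniformly convergent outputs. Apply Fatou's lemma. Q.E.D.

**Remark.** In contrast with [13, theorems 3.2, 4.1 and 6.1], neither the constraint nor the cost is assumed convex. Theorem 6.1 also shows that relaxation fails for these problems: a relaxed solution that slides on a set of positive measure is never a weak limit of solutions.

## 7. Examples

**(a)** Let $Z\subset\mathbb R^d$ be a bounded domain, and let $a(\xi)$ be a bounded measurable, symmetric, uniformly elliptic matrix. Let $b,c,x_0\in L^2(Z)$ with $\int_Zbc\ne0$. Consider

$$\partial_tx-\operatorname{div}(a\nabla x)=b(\xi)\int_0^t(t-s)^\beta e^{-(t-s)}u(s)\,ds,$$

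$$x|_{\partial Z}=0,\qquad x(0)=x_0,\qquad u(t)\in F\Big(t,\int_Zc\,x(t)\Big).$$

Expanding the exponential shows that the kernel has the form in $H(k)$. Theorem 4.5 gives the following result.

**THEOREM 7.1.** *If $H(f)$ holds with $m=1$ and $\beta>0$ is not an even integer, then this problem has a solution.*

The conclusion fails for $\beta=0$. Take $x_0=0$, $f=-\operatorname{sgn}y$, and let $b=c$ be a normalized eigenfunction with eigenvalue $\lambda$. The output solves $\ddot y+(1+\lambda)\dot y+\lambda y=u$ with zero data. The quantity $\frac12\dot y^2+\frac\lambda2y^2+|y|$ is nonincreasing, which forces $y=0$ and $u=0$.

**(b)** Consider a rod heated at one end through a heater with memory, a model of the type studied in [7]:

$$\theta_t=\theta_{\xi\xi}\ \text{ on }(0,1),\qquad\theta_\xi(t,0)=0,\qquad\theta_\xi(t,1)=(k*u)(t).$$

The initial temperature is continuous, and $u(t)\in F(t,\theta(t,\xi_0))$, where $f$ satisfies $H(f)$.

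**THEOREM 7.2.**

1. *If $\xi_0=1$ and $k(t)=te^{-t}$, then a solution exists.*
2. *If $\xi_0=0$, $k(t)=e^{-t}$ and $f(t,\cdot)$ is nonincreasing, then a solution exists.*
3. *If $\xi_0=1$, $k(t)=e^{-t}$, $f=-\operatorname{sgn}y$ and the initial temperature is zero, then no solution exists.*

*Proof.* The transfer functions from the flux to $\theta(\cdot,1)$ and to $\theta(\cdot,0)$ are, respectively,

$$\frac{\coth\sqrt s}{\sqrt s}=s^{-1/2}\Big(1+2\sum_{j\ge1}e^{-2j\sqrt s}\Big),\qquad\frac1{\sqrt s\sinh\sqrt s}=\frac1s\prod_{j\ge1}\Big(1+\frac s{\pi^2j^2}\Big)^{-1}.$$

The sum is the Laplace transform of a locally integrable function. So case 1 is $(**)$ with $\alpha=5/2$, and theorem 4.3 applies. In case 2, theorem 5.1 applies.

In case 3 the output is $y=K*u$ with $K(0)=0$, and the Laplace transform of $\dot K$ is

$$\frac1{1+s}\Big(1+2\sum_{j\ge1}\frac s{s+\pi^2j^2}\Big).$$

For $s$ in the first quadrant, the two factors have arguments in $[-\pi/2,0]$ and $[0,\pi/2]$. So the transform has nonnegative real part in the right half-plane, and $\dot K$ is of positive type. As in theorem 5.2, $0\le\int_0^tu\dot y=-|y(t)|$. This gives $u=0$, which is impossible. Q.E.D.

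## References

[1] D. V. Anosov, "On stability of equilibrium states of relay systems", Avtomat. i Telemekh. 20 (1959), pp. 135–149.

[2] P. Binding, "The differential equation $\dot x=f\circ x$", J. Differential Equations 31 (1979), pp. 183–199.

[3] A. Bressan, A. Cellina and G. Colombo, "Upper semicontinuous differential inclusions without convexity", Proc. Amer. Math. Soc. 106 (1989), pp. 771–775.

[4] H. Brezis and W. Strauss, "Semi-linear second-order elliptic equations in $L^1$", J. Math. Soc. Japan 25 (1973), pp. 565–590.

[5] R. DiPerna and P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces", Invent. Math. 98 (1989), pp. 511–547.

[6] A. F. Filippov, "Differential Equations with Discontinuous Righthand Sides", Kluwer, Dordrecht (1988).

[7] K. Glashoff and J. Sprekels, "The regulation of temperature by thermostats and set-valued integral equations", J. Integral Equations 4 (1982), pp. 95–112.

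[8] G. Gripenberg, S.-O. Londen and O. Staffans, "Volterra Integral and Functional Equations", Cambridge University Press (1990).

[9] E. R. Hassan and W. Rzymowski, "Extremal solutions of a discontinuous scalar differential equation", Nonlinear Anal. 37 (1999), pp. 997–1017.

[10] K. H. Johansson, A. Rantzer and K. J. Åström, "Fast switches in relay feedback systems", Automatica 35 (1999), pp. 539–552.

[11] T. Kiffe, "A Volterra integral equation and multiple valued functions", J. Integral Equations 3 (1981), pp. 93–108.

[12] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems", J. Dynam. Differential Equations 2 (1990), pp. 367–421.

[13] N. S. Papageorgiou, "Nonlinear Volterra integrodifferential evolution inclusions and optimal control", Kodai Math. J. 14 (1991), pp. 254–280.

[14] A. Pogromsky, W. Heemels and H. Nijmeijer, "On solution concepts and well-posedness of linear relay systems", Automatica 39 (2003), pp. 2139–2147.

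[15] R. López Pouso, "Schauder's fixed-point theorem: new applications and a new version for discontinuous operators", Bound. Value Probl. (2012), article 92.

[16] P. Poláčik, P. Quittner and Ph. Souplet, "Singularity and decay estimates in superlinear problems via Liouville-type theorems, I", Duke Math. J. 139 (2007), pp. 555–579.

[17] S. Samko, A. Kilbas and O. Marichev, "Fractional Integrals and Derivatives", Gordon and Breach (1993).

[18] E. M. Stein, "Singular Integrals and Differentiability Properties of Functions", Princeton University Press (1970).
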